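# Certification of sharp inequalities involving solutions of polynomial differential equations: max-plus approximation, critical cuts and SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study certificates for an inequality $f\ge 0$ on a compact semialgebraic set, when the minimum of $f$ may be zero. The function $f$ is any composition of semialgebraic operations and of solutions of polynomial differential equations, the latter being evaluated on compact ranges free of singular points. Max-plus approximation combined with sums of squares already fails on simple inequalities of this kind. We add one rule, the *critical cut*, which removes a semialgebraic region once the critical points of a suitable rational function in it have been removed. We prove that the resulting system is complete: every true inequality has a finite certificate, made of quadratic bounds at finitely many control points and of sums of squares identities. Nothing is assumed about the zeros of $f$, and no functional equation or transcendence theorem is used. The certificates have real coefficients, among which are the exact values of the functions at the control points. We derive two consequences. In a semialgebraic family of inequalities with fixed transcendental functions and ranges, the number of real coefficients needed is bounded independently of the tightness. Moreover, every true first-order statement about these functions on a compact box follows from their differential equations and a bound on a larger box, the least upper bound scheme, and their values at real points.

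## I. INTRODUCTION

*Sharp inequalities involving transcendental functions.* Let $K$ be a compact semialgebraic set. Let $f$ be a function on $K$, given by a syntax tree whose nodes are semialgebraic operations or transcendental functions. We look for a finite certificate of

$$\forall \xi\in K,\qquad f(\xi)\ge 0. \tag{I.1}$$

We call $\inf_K f$ the *margin*, and we say that (I.1) is *sharp* when the margin is zero. The transcendental nodes may be arbitrary solutions of polynomial differential equations, also known as Noetherian functions. They include the elementary functions and, away from singular points, the Bessel, hypergeometric, elliptic and Painlevé functions.

*Motivations.* Allamigeon, Gaubert, Magron and Werner [1], [2] enclose each transcendental node between a maximum and a minimum of parabolas, tangent at chosen control points. They then treat the resulting semialgebraic problem by semidefinite programming (SDP). Their aim was to obtain concise certificates for the tight inequalities of the Flyspeck project, and they compare their parabolas with cutting planes. By a theorem of Chvátal [3], cutting planes reach every linear inequality valid on the integer points of a polytope in finitely many steps. Parabolas do not have the corresponding property.

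**Example I.1.** On $K=[0,\frac12]^2$, let

$$f(\xi)=\arctan \xi_1-\arctan \xi_2-\frac{\xi_1-\xi_2}{1+\xi_2^2}+(\xi_1-\xi_2)^2 .$$

Since $|\arctan''|\le1$, the function $f$ is nonnegative. It vanishes on the diagonal. Suppose that $f\ge-\epsilon$ is proved by replacing the two arctangents by univariate estimators $t^-\le\arctan\le t^+$. Restricting to the diagonal gives $t^+-t^-\le\epsilon$. For $\epsilon=0$ this is impossible with semialgebraic estimators, even on a subinterval. For $\epsilon>0$, piecewise quadratic estimators need $\Omega(\epsilon^{-1/3})$ pieces, because $|\arctan'''|\ge\frac14$ on $[0,\frac12]$. Subdividing $K$ changes neither conclusion.

Other general methods also need a positive margin. This is the case for $\delta$-decision procedures [4] and for the recent exact certificates along solutions of differential equations [5]. Platzer and Tan [6] axiomatize the invariants of polynomial differential equations. Platzer and Qian [7] prove completeness for *open* properties of compact initial value problems, and observe that closed ones are at least as hard as the bounded continuous Skolem problem. The analytic solution of Hilbert's 17th problem [8] does allow zeros, but its multipliers are arbitrary analytic functions, with no finite description.

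More is known for the exponential function. Macintyre and Wilkie [9] proved decidability under Schanuel's conjecture. Berarducci and Gallinaro [10] proved that the least upper bound scheme and the differential equation form a model complete theory of the restricted exponential. Kovalyov [11] derived a class of exponential inequalities from the Taylor inequalities. These works use the addition law, and [10] uses Ax's transcendence theorem. Neither is available for a general differential equation. For general Noetherian functions, Binyamini [12] proved effective o-minimality. To our knowledge, no complete certificate system was known for their sharp inequalities.

*Contribution.* We keep the parabolas of [1] and add one rule. A function that is positive in a region and tends to zero on its boundary has a critical point on the graph of the transcendental nodes, unless the graph avoids the region. By the differential equations, criticality is a polynomial condition on the lifting variables, so it can be refuted by sums of squares. Under Assumption II.1 below (compact ranges without singular points), we prove the following.

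1. Quadratic cuts and critical cuts certify every true inequality (I.1) (Theorem III.4). The zero set of $f$ may be degenerate, transcendental and of any dimension.
2. In a semialgebraic family with fixed transcendental functions and ranges, every true inequality follows from one fixed certificate and a bounded number of evaluations (Theorem V.1).
3. Completeness extends to statements with alternating quantifiers, when the critical cut is replaced by the least upper bound scheme (Theorem V.2). For the exponential, this follows from [10].

Our certificates have real coefficients, and their size is the number of these coefficients. Some exact information on constants is unavoidable, since a pair of sharp inequalities can state that a constant is zero. Remark IV.6 describes the constants that are needed. We claim neither unconditional decidability nor explicit degree bounds.

Several ingredients have antecedents. Critical point equations were combined with sums of squares by Nie, Demmel and Sturmfels [13], and they are central in the work of Khovanskii [14] and Wilkie [15]. Replacing a function by a Taylor polynomial whose order exceeds a Łojasiewicz exponent is an idea of Gabrielov [16]. The algebraic set on which a Noetherian system is integrable is used in [17], and non-isolated intersections are studied in [18]. The new step is the construction of a rational function which measures the failure of the identities that hold near the zeros of $f$, and whose logarithmic derivatives are uniformly bounded (Lemma IV.3).

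Section II sets the notation. Section III defines the certificates and states the main theorem, which is proved in Section IV. Section V contains the two consequences.

## II. NOTATION AND PRELIMINARY RESULTS

### A. Noetherian Chains and Lifting

Let $B\subset\mathbb R^n$ be a compact box with nonempty interior. A *Noetherian chain* on $B$ is a map $\varphi=(\varphi_1,\dots,\varphi_r)$, real analytic on a neighbourhood of $B$, such that

$$\frac{\partial\varphi_j}{\partial x_i}(x)=F_{ij}(x,\varphi(x)) \tag{II.1}$$

for some real polynomials $F_{ij}$. We put $m=n+r$ and $z=(x,y)\in\mathbb R^m$, and we denote by $\Gamma$ the graph of $\varphi$ over $B$. The polynomial vector fields

$$X_i=\frac{\partial}{\partial x_i}+\sum_{j=1}^rF_{ij}\frac{\partial}{\partial y_j},\qquad 1\le i\le n,$$

span the tangent spaces of $\Gamma$. We fix a bound $R$ for the $|\varphi_j|$ on $B$. We also fix a bound $\gamma$ for the operator norms of the matrices $(X_iX_l\,y_j)_{i,l}$ on $B\times[-R,R]^r$. Thus $\gamma$ bounds the Hessians of the $\varphi_j$.

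A set $S\subset\mathbb R^m$ is *admissible* if it is semialgebraic and its projection on the $x$-space lies in a compact subset of $\operatorname{int}B$.

**Assumption II.1.** The syntax tree of $f$ is well defined on $K$. Each transcendental node is a component of a Noetherian chain on a compact box that contains all the values of its arguments.

Examples of chains are $\exp$, $(\sin,\cos)$, $(\log x,1/x)$ and $(\arctan x,1/(1+x^2))$. The functions $\arcsin$ and $\arccos$ are covered on the whole of $[-1,1]$, since $\arcsin c=2\arctan\bigl(c/(1+\sqrt{1-c^2})\bigr)$.

We lift $f$ as in [1], [19]. Give each transcendental node its own variables and juxtapose the chains. This yields one chain $\varphi$, whose arguments stay in a box $B_0$. We take for $B$ a slightly larger box.

Now evaluate the tree at $\xi$, replacing the output of each transcendental node by the corresponding coordinate of $y$. Let $S_f$ be the set of $(x,y)\in B_0\times\mathbb R^r$ such that, for some $\xi\in K$, this evaluation is well defined, produces the arguments $x$, and returns a negative value. The set $S_f$ is admissible by the Tarski–Seidenberg theorem. By induction on the tree,

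$$\text{(I.1) holds}\iff S_f\cap\Gamma=\emptyset. \tag{II.2}$$

### B. Tools from Real Geometry

We use the following classical facts.

**Positivstellensatz** [20, §4.4]. A polynomial system $g_1,\dots,g_l\ge0$, $h_1=\dots=h_s=0$, $g_0\neq0$ has no real solution if and only if there is an identity

$$g_0^{2\alpha}+\sum_{\beta\in\{0,1\}^l}\sigma_\beta\, g_1^{\beta_1}\cdots g_l^{\beta_l}+\sum_j p_jh_j=0,$$

where the $\sigma_\beta$ are sums of squares and the $p_j$ are polynomials. For given degrees, finding such an identity is an SDP problem.

**Dimension** [20, §2.8]. A nonempty semialgebraic set $T$ has the same dimension as its Zariski closure, and $\dim(\overline T\setminus T)<\dim T$. Bars always denote Euclidean closures.

**Łojasiewicz inequality** [21]. Let $g,h$ be continuous subanalytic functions on a compact subanalytic set. If $g$ vanishes wherever $h$ does, then $|g|^\alpha\le L|h|$ for some integer $\alpha\ge1$ and some $L>0$. We also use that a bounded subanalytic subset of $\mathbb R^m$ has finitely many connected components.

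## III. CERTIFICATES FOR TRANSCENDENTAL INEQUALITIES

### A. Quadratic Cuts and Critical Cuts

A cut asserts that $\Gamma$ avoids a basic open set $U=\{g_1>0,\dots,g_l>0\}$. In other words, it is the max-plus inequality $\max_j(-g_j)\ge0$ on $\Gamma$.

**Definition III.1.** A *sequence of cuts* is a finite sequence of basic open subsets of $\operatorname{int}B\times\mathbb R^r$, each of one of the following two kinds.

- A *quadratic cut* at a control point $a\in\operatorname{int}B$ is a set
$$\Bigl\{x\in\operatorname{int}B,\ \ \pm\bigl(y_j-\varphi_j(a)-\nabla\varphi_j(a)\cdot(x-a)\bigr)>\tfrac\gamma2|x-a|^2\Bigr\}.$$

- A *critical cut* is a set $U=\{g_1>0,\dots,g_l>0\}$, given with a rational function $G$ whose denominator has no zero in $U$, such that:

  **(C1)** $G>0$ and $G^\alpha\le h\,g_1\cdots g_l$ on $U$, for some integer $\alpha\ge1$ and some polynomial $h$;

  **(C2)** the set $\operatorname{Crit}(U,G)=\{z\in U: X_1G=\dots=X_nG=0\}$ is covered by the earlier cuts of the sequence.

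A *certificate* for $S$ is a sequence of cuts that covers $S$, together with Positivstellensatz identities for all the inclusions and inequalities just required. We say that $S$ is *removable* if it has a certificate.

Each of these side conditions states that finitely many polynomial systems have no solution. The identities therefore exist whenever the conditions are true, and we shall not mention them again. Subsets and finite unions of removable sets are removable.

The gradient $\nabla\varphi_j(a)$ is given by (II.1). Hence a checker only needs the differential equations, the bound $R$, and the values of $\varphi$ at the control points. For univariate nodes, the quadratic cuts are implied by the parabolas of [1] with curvature $\gamma$.

**Lemma III.2 (Soundness).** *No set in a sequence of cuts meets $\Gamma$.*

*Proof.* For a quadratic cut, this is Taylor's formula. Let $U$ be the first critical cut that meets $\Gamma$. By (C1), the extension of $G$ by zero outside $U$ is continuous. Its maximum on the compact set $\Gamma$ is positive, so it is attained at a point of $U$. This point lies over $\operatorname{int}B$, so all the $X_iG$ vanish there. By (C2) it belongs to an earlier cut, a contradiction. ∎

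### B. The Completeness Theorem

We call $\overline S\cap\Gamma$ the *contact set* of $S$. The case of an empty contact set corresponds to the convergence of max-plus approximation.

**Lemma III.3.** *An admissible set with empty contact set is covered by finitely many quadratic cuts.*

*Proof.* Such a set is at positive distance from $\Gamma$. Take finitely many control points such that every point of $B$ is within distance $\eta$ of one of them. A point $(x,y)$ over $\operatorname{int}B$ that lies in none of their cuts satisfies $|y_j-\varphi_j(x)|\le\gamma\eta^2$ for all $j$. It remains to take $\eta$ small. ∎

**Theorem III.4 (Completeness).** *Let $\varphi$ be a Noetherian chain on $B$, and let $S$ be admissible. Then $S\cap\Gamma=\emptyset$ if and only if $S$ has a certificate. In particular, under Assumption II.1, the inequality (I.1) holds if and only if $S_f$ has a certificate.*

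## IV. REDUCING THE CONTACT SET BY CRITICAL CUTS

By Lemma III.2, it remains to show that every admissible set disjoint from $\Gamma$ is removable. We argue by Noetherian induction on the Zariski closure of the contact set. Near a generic contact point, we split $S$ according to the size of a rational function $D$, the *defect*. The part where $D$ is small has a smaller contact set. The part where $D$ is large is covered by critical cuts, whose critical sets have smaller contact sets.

### A. The Induction

Suppose that some admissible set $S$, disjoint from $\Gamma$, is not removable. Choose $S$ so that the Zariski closure $V$ of its contact set $E$ is minimal. By Lemma III.3, $V$ is nonempty. By the same lemma we may discard the part of $S$ outside $B\times[-R-1,R+1]^r$, so we assume that $S$ is bounded. Fix a compact box $\Omega\subset\operatorname{int}B\times\mathbb R^r$ with $\overline S\subset\operatorname{int}\Omega$.

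Let $V_0$ be an irreducible component of $V$, and let $V'$ be the union of the other components. Then $E\cap V_0$ is Zariski dense in $V_0$. Call a set *small* if it is contained in the union of $V'$ and a proper algebraic subset of $V_0$. Finite unions of small sets are small. The minimality of $V$ gives:

$$\textit{An admissible set disjoint from }\Gamma\textit{ with a small contact set is removable.} \tag{$*$}$$

Let $I$ be the prime ideal of $V_0$, and let $e=\dim V_0$. By generic smoothness, there are $q_1,\dots,q_{m-e}\in I$ and a polynomial $t\notin I$ such that $tI\subset(q_1,\dots,q_{m-e})$ and such that the $dq_j$ are independent on

$$C=V_0\cap\{t\ne0\}=\{q=0,\ t\neq0\}.$$

We may assume that $t$ vanishes on $V'$. The set $V\setminus C$ is small.

Let $k$ be the rank of the matrix $(X_iq_j)$ modulo $I$. After renumbering, $\Delta=\det(X_iq_j)_{i,j\le k}$ does not belong to $I$. We multiply $t$ by $\Delta$, so that the rank is exactly $k$ at every point of $C$. We put

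$$u=(q_1,\dots,q_k),\qquad v=(q_{k+1},\dots,q_{m-e}).$$

An empty vector has norm $0$, and an empty determinant equals $1$.

**Lemma IV.1.** *If $k=n$, then $V_0$ is a single point $(a,\varphi(a))$, with $a\in\operatorname{int}B$.*

*Proof.* The points of $C\cap\Gamma$ correspond to nondegenerate zeros of $x\mapsto u(x,\varphi(x))$. They form a discrete bounded semianalytic set, which is therefore finite. Its subset $E\cap C$ is Zariski dense in the irreducible set $V_0$. ∎

When $k=n$, we choose $u=x-a$ and $v=y-\varphi(a)$, so that $\Delta=1$.

In all cases $tu$ vanishes on $V$, hence on $E$. The Łojasiewicz inequality gives an integer $\mu\ge1$ and a constant $L>0$ such that

$$|t(z)u(z)|^\mu\le L\operatorname{dist}(z,\Gamma)\qquad\text{for all }z\in\overline S. \tag{IV.1}$$

We set $\nu=\mu+1$ and $N=\nu+3$.

### B. A Rational Measure of the Defect

Let $Z$ be the unique combination of $X_1,\dots,X_k$ with coefficients in $\mathbb R[z,1/\Delta]$ such that $Zu=u$. By Cramer's rule, its coefficients lie in the ideal $J$ generated by $u_1,\dots,u_k$. Hence $Zh\in J$ for every $h$. Since $Zu^\beta=|\beta|u^\beta$ for every monomial $u^\beta$, we get

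$$(Z-j)J^j\subset J^{j+1}\qquad(j\ge0). \tag{IV.2}$$

Define the vector of rational functions

$$P=\prod_{j=1}^{N-1}\Bigl(1-\frac Zj\Bigr)v .$$

By (IV.2), the following hold componentwise:

$$P-v\in J,\qquad ZP\in J^N. \tag{IV.3}$$

In particular, $u$ and $P$ vanish on $C$ and have independent differentials there. Writing $dP$ for the Jacobian matrix, we put

$$H=dP\,dP^{\top},\qquad D=P^{\top}H^{-1}P,$$

with $D=0$ if $v$ is empty. We multiply $t$ by the numerator of $\det H$. This does not change $C$, and (IV.1) remains true after increasing $L$. Now $H$ is positive definite and $D$ is smooth on $\{t\ne0\}$.

Finally, for $s\in\mathbb R^k$, let $\Phi(z,s)=e^{s_1X_1}\circ\dots\circ e^{s_kX_k}(z)$ be the composition of the flows of $X_1,\dots,X_k$.

**Example IV.2.** In Example I.1, let $y_i$ stand for $\arctan x_i$ and $w_i$ for $1/(1+x_i^2)$. Then $V_0$ is defined by $x_1=x_2$, $y_1=y_2$ and $w_i(1+x_i^2)=1$. We have $k=1$ and may take $u=x_1-x_2$. The flow of $X_1$ sweeps $V_0$ into the manifold

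$$y_1-y_2=\arctan x_1-\arctan x_2,\qquad w_i(1+x_i^2)=1.$$

The components of $P$ are approximate equations of this manifold, and $D$ approximates the squared distance to it.

The next lemma describes the general situation. It is essential that the constant $\Lambda$ does not depend on $p$, although $P$ may degenerate on the boundary of $C$. This is the purpose of the factor $H^{-1}$.

**Lemma IV.3.** *Let $\Lambda=1+2\max_i\max_\Gamma\|dX_i\|$. Let $p\in C\cap\Gamma$ lie over $\operatorname{int}B$. For all $z$ in a neighbourhood of $p$, the following hold.*

*(a) If $z\in\Gamma$, then $D\le\frac12|u|^{2\nu}$.*

*(b) If $D\ge|u|^{2\nu}$, then $|X_iD|\le\Lambda D$ for all $i$.*

*(c) If $D\le|u|^{2\nu}$, then there are $z_0\in C$ and $s\in\mathbb R^k$ such that*

$$|s|=O(|u(z)|),\qquad |z-\Phi(z_0,s)|=O(|u(z)|^\nu),$$

*and $z_0\to p$ as $z\to p$.*

*Proof.* Since $\Delta(p)\ne0$, the vectors $X_1(p),\dots,X_k(p)$ are independent modulo $T_pC$. So $\Phi$ maps a neighbourhood of $(p,0)$ in $C\times\mathbb R^k$ diffeomorphically onto an analytic manifold $\Sigma$ of dimension $e+k$. Moreover, $|u(\Phi(z_0,s))|$ is comparable to $|s|$.

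We first show that *all* the fields $X_1,\dots,X_n$ are tangent to $\Sigma$. Let $W$ be the Zariski closure of $\Gamma$. It contains $C$. Its ideal is stable under the $X_i$, so $W$ is invariant under their flows. The brackets $[X_i,X_j]$ vanish on $\Gamma$, by symmetry of the second derivatives of $\varphi$, and hence they vanish on $W$. It follows that, along trajectories in $W$, the differential of the flow of $X_i$ carries $X_j$ to $X_j$.

Therefore the tangent space of $\Sigma$ at $\Phi(z_0,s)$ is the image under $d_z\Phi$ of

$$T_{z_0}C+\operatorname{span}\bigl(X_1(z_0),\dots,X_k(z_0)\bigr).$$

This space contains every $X_i(z_0)$, because $T_{z_0}C=\ker dq$ and $(X_iq_j)$ has rank $k$ at $z_0$. So $X_i(\Phi(z_0,s))=d_z\Phi\,X_i(z_0)$ is tangent to $\Sigma$. Near $p$, the graph $\Gamma$ is swept out from $p$ by the flows of the $X_i$. Consequently $\Gamma\subset\Sigma$ near $p$.

Complete $(u,P)$ to local analytic coordinates $(w,u,P)$ at $p$. Then $(w,u)$ are coordinates on $\Sigma$, in which $C=\{u=0\}$. The restriction of $v$ to $\Sigma$ thus lies in the ideal generated by $u$. Since the $X_i$ are tangent to $\Sigma$, relation (IV.2) also holds for analytic germs on $\Sigma$. It gives $P|_\Sigma\in(u)^N$. Hence

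$$\Sigma=\{P=\psi(w,u)\},\qquad\psi\in(u)^N .$$

Near $p$, the function $D$ is comparable to $|P|^2$. On $\Gamma$ we get $D=O(|u|^{2N})$, which proves (a). If $D\le|u|^{2\nu}$, then the point of $\Sigma$ with the same coordinates $(w,u)$ as $z$ is at distance $O(|u|^\nu)$ from $z$. This proves (c).

To prove (b), note that $X_i(P-\psi)$ vanishes on $\Sigma$. It is thus equal to $A_i(P-\psi)$ for some analytic matrix $A_i$. Therefore

$$X_iP=A_iP+\delta_i,\qquad\delta_i\in(u)^{N-1}.$$

We differentiate this identity at $p$, where $P$ and $d\delta_i$ vanish. We obtain $X_i(dP)+dP\,dX_i=A_i\,dP$ at $p$, and so

$$A_iH+HA_i^\top-X_iH=dP\,(dX_i+dX_i^\top)\,dP^\top\quad\text{at }p. \tag{IV.4}$$

Put $\zeta=H^{-1}P$. Then $|dP^\top\zeta|^2=D$ and $|\zeta|^2=O(D)$. Furthermore,

$$X_iD=2\zeta^\top X_iP-\zeta^\top(X_iH)\zeta=\zeta^\top\bigl(A_iH+HA_i^\top-X_iH\bigr)\zeta+2\zeta^\top\delta_i .$$

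By (IV.4) and continuity, as $z\to p$,

$$|X_iD|\le\bigl(2\|dX_i(p)\|+o(1)\bigr)D+O\bigl(\sqrt D\,|u|^{\nu+2}\bigr).$$

When $|u|^\nu\le\sqrt D$, the last term is $O(|u|^2D)$. This proves (b). ∎

### C. Points with a Small Defect

**Lemma IV.4.** *The set $S_0=S\cap\{t\ne0,\ D\le|u|^{2\nu}\}$ is removable.*

*Proof.* Let $\Phi_\nu(z_0,s)$ be the Taylor polynomial of $\Phi$ in $s$, of degree $\nu-1$. It is a polynomial map of $(z_0,s)$. Choose $s_0,L'>0$ such that, for $z_0\in\Gamma\cap\Omega$ and $|s|\le s_0$,

$$\Phi(z_0,s)\in\Gamma,\qquad|\Phi(z_0,s)-\Phi_\nu(z_0,s)|\le L'|s|^\nu .$$

Let $T$ be the set of $z_0\in V_0\cap\Omega$ for which there exist $z\in S$ and $|s|\le s_0$ with

$$|z-\Phi_\nu(z_0,s)|+L'|s|^\nu\le\frac{|t(z)u(z)|^\mu}{2L}. \tag{IV.5}$$

This set is semialgebraic, and it is disjoint from $\Gamma$. Indeed, for $z_0\in T\cap\Gamma$, inequalities (IV.5) and (IV.1) would give $\operatorname{dist}(z,\Gamma)\le\frac12\operatorname{dist}(z,\Gamma)$, and hence $z\in S\cap\Gamma$.

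Let $p\in C$ be a contact point of $S_0$, and let $z\to p$ in $S_0$. Take $z_0$ and $s$ from Lemma IV.3(c). Near $(p,0)$ we have $\Phi-\Phi_\nu=O(|s|^\nu)$, so the left side of (IV.5) is $O(|u(z)|^{\mu+1})$. Since $t(p)\ne0$ and $u(p)=0$, inequality (IV.5) eventually holds. Thus $z_0\in T$, and $p\in\overline T\setminus T$.

The set $\overline T\setminus T\subset V_0$ is empty or has dimension less than $e$, so it is small. The other contact points of $S_0$ lie in the small set $V\setminus C$. We conclude by $(*)$. ∎

### D. Points with a Large Defect

**Lemma IV.5.** *There is a removable semialgebraic set $\mathcal U$ such that, in a neighbourhood of each point of $E\cap C$, the set $\{D>|u|^{2\nu}\}$ is contained in $\mathcal U$.*

*Proof when $k=n$.* Here $V_0=\{p\}$ with $p=(a,\varphi(a))$, and $P$ is polynomial. Let $Q$ be a positive multiple of $|P|^2$ such that $D\le Q$ near $p$. For a small $\eta\in(0,1)$, put

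$$U=\{Q>|u|^{2\nu},\ |u|^2<\eta\},\qquad G=(Q-|u|^{2\nu})(\eta-|u|^2).$$

Condition (C1) is immediate. We claim that the quadratic cuts at $a$ cover $\operatorname{Crit}(U,G)$.

Let $z$ be a critical point outside these cuts. Then $|v|=O(|u|)$, with a constant independent of $\eta$. In particular $u\ne0$, since $p\notin U$. Also, $z$ lies in a bounded set independent of $\eta$. On this set, (IV.3) gives $|ZQ|\le L''\sqrt Q\,|u|^N$ for some constant $L''$. The equation $ZG=0$ reads

$$ZQ=2\nu|u|^{2\nu}+\frac{2|u|^2\,(Q-|u|^{2\nu})}{\eta-|u|^2}\ \ge\ 2|u|^2Q .$$

Hence $2\sqrt Q\le L''|u|^{\nu+1}$. For $\eta$ small, this contradicts $Q>|u|^{2\nu}$. So we may take $\mathcal U=U$.

*Proof when $k<n$.* By Cramer's rule, there is a field

$$Y=\sum_{j=1}^nc_jX_j,\qquad c_j\in\mathbb R[z],\qquad c_n=\Delta,\qquad Yu=0. \tag{IV.6}$$

Put $h_i=2nc_i^2-\sum_jc_j^2$ and $O_i=\operatorname{int}\Omega\cap\{t^2>0,\ h_i>0\}$. The sets $O_i$ cover $E\cap C$. We construct one critical cut for each index $i$ such that $O=O_i$ meets $C$.

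*Step 1: a thin neighbourhood of $C\cap O$.* Let $\tau$ be the product of $t^2$, of $h_i$, and of the $2m$ affine functions defining $\Omega$. It is positive on $O$ and vanishes on $\partial O$. It does not belong to $I$. Let $\rho$ be the sum of the squares of a set of generators of $I$. We claim that there are $\kappa>0$ and an integer $\beta\ge1$ such that, for all $z\in O$ with $\rho\le\kappa\tau^\beta$,

$$D\le\tau,\qquad\text{and}\qquad z\in\Gamma\implies D\le\tfrac12|u|^{2\nu}. \tag{IV.7}$$

Let $A$ be the bounded semianalytic set of points of $O$ at which (IV.7) fails. No point of $C\cap O$ lies in $\overline A$, by Lemma IV.3(a) and because $D=0<\tau$ there. So, on $\overline A$, the function $\tau$ vanishes wherever $\rho$ does. The Łojasiewicz inequality gives $2\kappa\tau^\beta\le\rho$ on $\overline A$ for suitable $\kappa$ and $\beta$. This proves the claim.

*Step 2: the cut.* Let $x_i^0$ be the minimum of $x_i$ on $B$, and fix an integer $\lambda>4n\Lambda\operatorname{diam}B$. Define

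$$U=\{z\in O:\ \rho<\kappa\tau^\beta,\ D>|u|^{2\nu}\},$$

$$G=\bigl(D-|u|^{2\nu}\bigr)\Bigl(1-\frac{\rho}{\kappa\tau^\beta}\Bigr)(x_i-x_i^0)^\lambda .$$

Clearing denominators with an even power of $t$ shows that $U$ is basic open. The function $G$ is positive on $U$ and tends to zero at every boundary point. Indeed, where $\tau\neq0$ one of its first two factors vanishes, and where $\tau=0$ we use $D\le\tau$. The Łojasiewicz inequality on $\overline U$ now gives (C1), with $h$ constant.

*Step 3: the contact set of $U$.* Let $p\in\overline U\cap\Gamma$. If $\tau(p)=0$, then $\rho(p)=0$, so $p$ lies in the small set $V_0\cap\{\tau=0\}$. Otherwise $p\in O$, and (IV.7) gives $|u|^{2\nu}\le D\le\frac12|u|^{2\nu}$ at $p$. Then $u$ and $P$ vanish at $p$, and so does $v$ by (IV.3). Thus $p\in C$ and $p\notin U$. In particular, $U\cap\Gamma=\emptyset$.

*Step 4: there is no critical point near $C\cap\Gamma\cap O$.* Suppose that points $z\in\operatorname{Crit}(U,G)$ converge to a point $p$ of this set. Denote the three factors of $G$ by $D_0$, $\chi$ and $\omega$. Since $\rho$ is a sum of squares vanishing at $p$, we have $\chi(p)=1$ and $d\chi(p)=0$.

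The coefficients of $Z$ are $O(|u|)$. By Lemma IV.3(b), the equation $ZG=0$ gives

$$2\nu|u|^{2\nu}=ZD+D_0\,Z\log(\chi\omega)=O(|u|)\,D .$$

Hence $D_0\ge D/2$ for $z$ close to $p$. Since $Yu=0$, the equation $YG=0$ reads

$$\frac{YD}{D_0}+Y\log\chi+\frac{\lambda c_i}{x_i-x_i^0}=0 .$$

The inequality $h_i>0$ implies $\sum_j|c_j|\le2n|c_i|$ and $c_i(p)\ne0$. By Lemma IV.3(b), the first term is at most $4n\Lambda|c_i|$ in absolute value. The second term tends to zero. In the limit we obtain $\lambda\le4n\Lambda\operatorname{diam}B$, a contradiction.

By Steps 3 and 4, the set $\operatorname{Crit}(U,G)$ is admissible, is disjoint from $\Gamma$, and has a small contact set. It is removable by $(*)$. Appending $U$ to its sequence of cuts shows that $U$ is removable. Near each point of $C\cap O$, the set $U$ coincides with $\{D>|u|^{2\nu}\}$. We take for $\mathcal U$ the union of these sets $U$ over all the indices $i$ considered. ∎

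### E. End of the Proof of Theorem III.4

By Lemma IV.5, the set $S\setminus(S_0\cup\mathcal U)$ has no contact point in $C$. It is therefore removable by $(*)$. The sets $S_0$ and $\mathcal U$ are removable as well. Hence $S$ is removable, which contradicts its choice. The statement about (I.1) follows from (II.2). ∎

**Remark IV.6 (The constants).** Let $\Bbbk\subset\mathbb R$ be a real closed field over which $S$, $B$, $R$, $\gamma$ and the $F_{ij}$ are defined. Suppose that $(a,\varphi(a))\in\Bbbk^m$ whenever $a\in\operatorname{int}B$ is a nondegenerate solution of $n$ equations $u_j(x,\varphi(x))=0$ with $u_j\in\Bbbk[z]$. There is a countable field with these properties.

The certificate can then be taken over $\Bbbk$. To see this, run the proof with sets and Zariski closures defined over $\Bbbk$. The finitely many points of Lemma IV.1 lie in $\Bbbk^m$. The control points of Lemma III.3, the box $\Omega$ and all the auxiliary constants can be chosen rational. Finally, the Positivstellensatz holds over $\Bbbk$.

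## V. CONSEQUENCES

Fix a compact box $B_0\subset\operatorname{int}B$ with nonempty interior, and let $\Gamma_0$ be the graph of $\varphi$ over $B_0$. Let $\mathcal R_0$ be the ordered field of real numbers, equipped with all real constants and with $\varphi|_{B_0}$, extended by zero. This structure is o-minimal and polynomially bounded [22].

The algebra $\mathbb R[x,\varphi]$ is closed under differentiation, so Gabrielov's theorem of the complement [16] applies. It states that every set definable in $\mathcal R_0$ is existentially definable. After naming the arguments of $\varphi$ and eliminating the other variables, such a set takes the form

$$\{\theta:\ \exists z^1,\dots,z^\ell\in\Gamma_0,\ \ \Psi(\theta,z^1,\dots,z^\ell)\}, \tag{V.1}$$

where $\Psi$ is a semialgebraic condition.

### A. Certificates of Size Independent of the Margin

Consider a semialgebraic family $(S_\theta)_{\theta\in\Theta}$ of subsets of $B_0\times\mathbb R^r$. Such a family arises when we fix the shape of the tree, the transcendental nodes, their boxes, and the degrees of the polynomials describing $f$ and $K$, and let all the coefficients vary. After a semialgebraic change of parameters, we may assume that $\Theta$ is bounded.

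**Theorem V.1.** *For every such family, there are an integer $\ell$ and a semialgebraic condition $\Psi$ with the following properties.*

1. *The implication $\Psi(\theta,z^1,\dots,z^\ell)\Rightarrow z\notin S_\theta$, for $\theta\in\Theta$ and $z,z^1,\dots,z^\ell\in\Gamma_0$, has a certificate.*
2. *Whenever $S_\theta\cap\Gamma=\emptyset$, there are points $z^1,\dots,z^\ell\in\Gamma_0$ satisfying $\Psi(\theta,z^1,\dots,z^\ell)$.*

*Proof.* Write $\{\theta\in\Theta:S_\theta\cap\Gamma_0=\emptyset\}$ in the form (V.1). This gives the second property, and shows that the implication is true.

Consider the chain formed by $\ell+1$ copies of $\varphi$, with $\theta$ as additional variables on which it does not depend. The conditions $\theta\in\Theta$, $z\in S_\theta$, $z^j\in B_0\times\mathbb R^r$ and $\Psi$ define an admissible set for this chain, disjoint from its graph. Theorem III.4 provides the certificate. ∎

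Thus every true inequality of the family is proved by one fixed certificate, $\ell$ evaluations of $\varphi$, and a fixed number of polynomial sign tests, whatever its margin. This should be compared with the lower bound of Example I.1. Gabrielov's theorem supplies the condition $\Psi$, and Theorem III.4 supplies a checkable proof that $\Psi$ is sufficient.

### B. Statements with Alternating Quantifiers

Minimax and robust inequalities involve both kinds of quantifiers. To treat them, we replace the critical cut by the principle on which it rests. A *model of the chain* is an ordered field $M\supset\mathbb R$, with a map $\varphi^M:B(M)\to M^r$, such that:

1. every nonempty bounded subset of $M$ that is definable in $(M,\varphi^M)$ has a least upper bound;
2. $\varphi^M$ is continuous, has components bounded by $R$, and is a $C^1$ solution of (II.1) in the interior of $B(M)$;
3. $\varphi^M(a)=\varphi(a)$ at every real point $a\in B$.

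Such a field is real closed. Taylor's formula and the implicit function theorem hold in it, and continuous definable maps send closed bounded definable sets to closed bounded sets [23], [24].

**Theorem V.2.** *Every first-order sentence that is true in $\mathcal R_0$ is true in $(M,\varphi^M|_{B_0})$, for every model $M$ of the chain.*

By Gödel's completeness theorem, each such sentence has a formal proof from conditions 1–3, the ordered field axioms and the arithmetic of real constants. Once Theorem III.4 is available, the proof follows the pattern of Wilkie's argument [15].

*Proof.* *Step 1: embedding.* The proof of Lemma III.2 is valid in $M$. Applying Theorem III.4 to products of copies of $\varphi$, we find that every universal sentence true in $\mathcal R_0$ holds in $M$. Hence $(M,\varphi^M|_{B_0})$ embeds in an elementary extension $\mathcal R^*$ of $\mathcal R_0$. A star will denote the extension of a definable set to $\mathcal R^*$. We prove the following statement by induction on $d$.

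> $(H_d)$ Let $\theta\in M^d$, and let $A$ be a semialgebraic set defined over $\mathbb R(\theta)$. If $A$ meets $(\Gamma_0^*)^\ell$, then the intersection contains a point with coordinates in $M$.

By (V.1) and the Tarski–Vaught test, these statements imply that $M$ is an elementary substructure of $\mathcal R^*$, which proves the theorem. Also by (V.1), statement $(H_d)$ implies that $M$ is closed under the functions of $d$ variables definable in $\mathcal R_0$.

Statement $(H_0)$ is clear. Assume $(H_{d-1})$. Passing to a product chain, we may take $\ell=1$ and $A\subset B_0\times[-R,R]^r$.

*Step 2: reduction to nondegenerate solutions.* Choose $p\in A\cap\Gamma_0^*$ of least transcendence degree over $\mathbb R(\theta)$. Let $I$ be the ideal of polynomials over $\mathbb R(\theta)$ that vanish at $p$. Define $q$, $t$, $C$, $k$, $u$ and $\Delta$ from $I$ as in Section IV-A. We claim that $k=n$.

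If not, the field $Y$ of (IV.6) is tangent to $C$, by the rank condition. There is a set $O=C\cap\{g_1>0,\dots,g_l>0\}$, defined over $\mathbb R(\theta)$, with $p\in O\subset A$. Put $\tau=t^2g_1\cdots g_l$ and $\tau'=(x_n-x_n^0)\tau$. Then

$$Y\tau'-(x_n-x_n^0)\,Y\tau=\Delta\tau\notin I.$$

So one of $\tau,\tau'$ has its $Y$-derivative outside $I$. This polynomial is positive on $O$ and vanishes on $\overline O\setminus O$. It therefore attains a maximum on $O\cap\Gamma_0^*$, and its $Y$-derivative vanishes there. Over $\mathbb R$, the last assertion is seen by following the trajectory of $Y$. It holds for all values of the coefficients, so it transfers to $\mathcal R^*$. The maximizer has a smaller transcendence degree than $p$, a contradiction.

Thus $p$ is a nondegenerate solution on $\Gamma_0^*$ of $n$ equations $u(\theta,z)=0$. After clearing denominators, $u$ is polynomial in $(\theta,z)$. By basis exchange, we may include among these equations those of the faces of $B_0$ on which $p$ lies. Let $w$ be the product of $\det(X_iu_j)$ and of the affine functions defining the other faces. Put

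$$\operatorname{Sol}(\theta)=\{z\in\Gamma_0:\ u(\theta,z)=0,\ w(\theta,z)\ne0\}.$$

By o-minimality, these discrete sets have uniformly bounded cardinality. It suffices to prove that $\operatorname{Sol}^*(\theta)\subset M^m$.

*Step 3: continuation.* Decompose $\mathbb R^d$ into definable cells on which $|\operatorname{Sol}|$ is constant and on which $\min_{\operatorname{Sol}}|w|$ is continuous, when it is defined. Write $\theta=(\theta',s)$. The fibre over $\theta'$ of the cell containing $\theta$ is a point or an open interval. It contains a point $s_0$ that is a definable function of $\theta'$. By $(H_{d-1})$, the point $s_0$, the finite ends of the fibre, and all the points of $\operatorname{Sol}^*(\theta',s_0)$ have their coordinates in $M$. We may thus assume that $s\ne s_0$.

For $\epsilon>0$, consider the parameters $s'$ of the fibre that satisfy $|s'|\le1/\epsilon$ and are at distance at least $\epsilon$ from its ends. The minimum of $|w|$ over the corresponding solutions is positive. Growth in a definable family of a polynomially bounded structure is uniformly polynomial [22]. So this minimum is at least $\epsilon^\alpha$ for all $\epsilon<\epsilon_0(\theta')$, where $\alpha$ is a fixed integer and $\epsilon_0$ is a positive definable function. Since $\epsilon_0(\theta')\in M$, the function $|w|$ is bounded below by a positive element of $M$ on all the solutions over the segment from $s_0$ to $s$.

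Consequently, in $M$, the solutions over this segment form a closed and bounded definable set. By the implicit function theorem, its projection to the segment is a local homeomorphism. The number of solutions in $M$ is therefore locally constant, and by the least upper bound property it is constant. At $s_0$ it equals $|\operatorname{Sol}^*(\theta',s_0)|=|\operatorname{Sol}^*(\theta)|$. Hence every point of $\operatorname{Sol}^*(\theta)$, and in particular $p$, has its coordinates in $M$. ∎

## VI. CONCLUSION

The quadratic cuts of [1] become a complete proof system once first-order optimality conditions are allowed to generate further cuts. This holds for all solutions of polynomial differential equations on compact ranges without singular points. Apart from the equations and a bound on the solutions, the only transcendental information in a certificate is a finite list of exact values. Within a fixed family, tightness does not increase the number of real coefficients required.

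Our proof gives no explicit bound on the degrees. The effective estimates of [12], [18] are a natural starting point for obtaining one. The proof also leaves out singular points of the differential equations, and flows issued from a continuum of initial conditions. On the practical side, it remains to find good heuristics for choosing the functions $G$, and to test them on Flyspeck-type inequalities.
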